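\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Np}{N_{\mathsf{p}}}
\newcommand{\E}{\mathsf{E}}

\begin{document}
\title{Asymptotically Optimal Write Amplification in NAND Flash with Known Future Writes and a Fixed Number of Open Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiang and Kurkoski expressed the write amplification of greedy garbage collection under uniform random writes by the Lambert W function. This paper finds the least write amplification of any controller that knows all these writes in advance and has $h$ open blocks for user writes and $g$ open blocks for copies. Valid pages are assumed to be copied in their stored order, and the block size and the number of blocks tend to infinity at arbitrary rates. The optimum is given by a nested logarithm. For $h=g=1$ it is the Lambert W expression, so knowledge of the future gains nothing in the limit. For $g\ge2$ and overprovisioning factor $\rho\le1/h$ it is $\log_g(1/(h\rho))$ up to an additive constant, and the same upper bound holds for every write sequence. As $\rho\to0$, copying becomes negligible at a sharp threshold of $2/\rho$ open blocks for user writes. For example, when $\rho=0.3$, the optimum is 2.36 with one open block and 1.34 with two.
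\end{abstract}

\section{Introduction}
NAND flash memory is written in pages and erased in blocks. An update goes to a free page and leaves the old page invalid. Garbage collection recovers this space by erasing a block and rewriting the pages of the block that are still valid. The number of physical writes per user write is the write amplification. It governs how fast the memory wears out, and it falls as the ratio $\rho$ of spare space to user space, the overprovisioning factor, grows.

Agarwal and Marrow \cite{am} estimated the write amplification under uniform random writes as $(1+\rho)/(2\rho)$. Xiang and Kurkoski \cite{xk} considered a memory in which one block at a time is open for writing, and obtained the more accurate expression
\begin{equation}\label{lambert}
\widehat A(\rho)=\frac{1+\rho}{1+\rho+\mathsf W\big(-(1+\rho)e^{-1-\rho}\big)},
\end{equation}
where $\mathsf W$ is the principal branch of the Lambert W function. For small $\rho$ this is about $1/(2\rho)$. Related analyses, which include the effect of the block size, are given in \cite{bux,desnoyers,vanhoudt}. Yang et al.\ \cite{yang} proved that greedy collection is optimal for memoryless workloads when the controller does not know the future.

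A controller that knows when pages will be updated can store together the pages that become invalid together \cite{he}. Lange et al.\ \cite{lange} gave an offline algorithm that makes a negligible number of copies, and studied algorithms with inexact predictions \cite{lange,lange2}. Wang et al.\ \cite{wang} gave an offline placement that makes no copies. These offline schemes are not confined to a fixed number of open blocks, and Wang et al.\ name the number of open blocks as one of the two obstacles to using theirs. Kim et al.\ \cite{kim} designed an oracle placement as an experimental baseline. To our knowledge, the offline optimum with a fixed number of open blocks has not been determined, even for the single open block of \cite{xk}.

This paper determines it for uniform random writes, in the limit of many large blocks, when valid pages are copied in their stored order. First, a schedule is described by a forest of deadlines, in which a page moves down one level each time it is copied. The best deadlines satisfy a logarithmic recursion. Then it is shown that no schedule does better than the best forest. The result, Theorem~\ref{main}, contains (\ref{lambert}) as its simplest case. Thus no choice of victims in the model of \cite{xk} improves on (\ref{lambert}) in the limit, even with complete knowledge of the future. With that knowledge and a second open block, $1/(2\rho)$ drops to $\log_2(1/\rho)+O(1)$. Theorem~\ref{worst} extends this logarithmic upper bound to every write sequence.

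The key difference from the previous analyses of random writes is that the contents of the selected block can no longer be treated as random, since the controller has seen their future. This paper follows short groups of consecutive user writes instead. Their lifetimes do not depend on the controller, and a counting argument limits the number of ways in which any schedule can treat the pages of a typical group.

Several ingredients come from other fields. With one open block, the deadline problem is the checking problem of Barlow et al.\ \cite{barlow} for an exponential lifetime. Recursions based on the memoryless property are known for scalar quantizers \cite{sullivan}, and the assignment of likely outcomes to short words is that of one-to-one codes \cite{alon}. The movement of pages down the forest resembles a hierarchical timing wheel \cite{varghese}.

Section~\ref{model} gives the system model. Section~\ref{analysis} derives the expression for the optimum and then proves the two bounds on which it rests. Section~\ref{comparison} compares the expression with the previous ones and locates the threshold.

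\section{System Model}\label{model}
The user space has $U$ blocks of $\Np$ pages, so there are $n=U\Np$ addresses. The memory has $T=\lfloor(1+\rho)U\rfloor$ physical blocks, where $\rho>0$ is fixed, and all are erased at the start. The user writes to addresses $\sigma=(\sigma_1,\dots,\sigma_M)$ in this order. The data of the $i$-th user write are called \emph{version $i$}. They are valid until the next write to $\sigma_i$. Time is measured in user writes.

Pages are written through \emph{frontiers}. A frontier holds at most one open block and appends each page it receives to that block. A full block is closed, and the frontier takes an erased block when it next receives a page. There are $h\ge1$ \emph{user frontiers} and $g\ge1$ \emph{copy frontiers}. A frontier may be of both kinds, and the results do not depend on how the two sets overlap. A memory with $k$ open blocks that accept any page has $h=g=k$. The controller has three operations.
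\begin{itemize}
\item A \emph{user write} sends the next version to any user frontier.
\item A \emph{collection} selects any closed block, moves its valid pages to auxiliary space, and erases it. These pages are then rewritten in the order in which they were stored, each to any copy frontier. No other operation occurs during a collection.
\item \emph{Padding} sends a dummy page to any frontier. It allows a block to be closed early.
\end{itemize}
A \emph{schedule} for $\sigma$ is a sequence of operations that serves all $M$ user writes and always has an erased block when one is needed. It may depend on the whole of $\sigma$. Its cost $P$ is the number of pages sent to frontiers, including dummy pages. Let $P^*(\sigma)$ be the least cost of a schedule. For independent uniform addresses, the optimal write amplification is described by
\[
\underline A=\liminf_{M\to\infty}\frac{\E P^*(\sigma)}{M},\qquad
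\overline A=\limsup_{M\to\infty}\frac{\E P^*(\sigma)}{M}.
\]
The model of \cite{xk} is the case of one frontier, with no padding and with collections only when no free page is left. The valid pages then return to the block just erased, and their order has no effect.

As a demonstration, let $h=g=2$, and take a large batch of user writes that must be served now. Divide it into sets $V_1,\dots,V_6$, where $V_j$ becomes invalid shortly before time $t_j$ and $t_1<\dots<t_6$. Send $V_1,V_3,V_4$ to one frontier and $V_2,V_5,V_6$ to the other. At time $t_1$, collect the blocks of the first part. This discards $V_1$ and separates $V_3$ from $V_4$. At time $t_2$, collect the blocks of the second part, which discards $V_2$ and separates $V_5$ from $V_6$. Each $V_j$ can be erased at time $t_j$, and no page is copied twice.

\section{Write Amplification Analysis}\label{analysis}
The demonstration extends to an infinite forest with $h$ roots, in which every node has $g$ children. Number the nodes $1,2,\dots$ level by level. The first $d$ levels contain $K_d=h(1+g+\dots+g^{d-1})$ nodes, with $K_0=0$. Node $j$ has depth
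\[
q(j)=\#\{d\ge1:K_d<j\}.
\]
A \emph{deadline sequence} is a sequence $0=s_0<s_1<s_2<\cdots$ tending to infinity. Let $X$ be exponential with mean 1. It represents the lifetime of a version in units of $n$ user writes. Let $J$ be the least $j\ge1$ with $s_j\ge X$, and put
\begin{equation}\label{ra}
r(s)=\E(s_J-X),\qquad a(s)=\E\,q(J)=\sum_{d\ge1}e^{-s_{K_d}}.
\end{equation}
If a page is routed to node $J$ and erased at age $s_J$, then $r(s)$ is the mean time it stays invalid and $a(s)$ is the mean number of times it is copied. The following lemma is proved in Section~\ref{upperproof}.

\begin{lemma}\label{upper}
If $r(s)<\rho$, then $\limsup_{U\to\infty}\sup_{\Np}\overline A\le1+a(s)$.
\end{lemma}

The best deadlines are derived next. Fix a price $c>0$ per copy. Let $\epsilon_j=q(j+1)-q(j)$, which is 1 if $j$ ends a level and 0 otherwise. Define $u_j=u_j(c)$ by
\begin{equation}\label{recursion}
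u_j=\ln(1+c\epsilon_j+u_{j+1}),\qquad j\ge1,
\end{equation}
as the increasing limit, for $m\to\infty$, of the values obtained by starting from $u_{m+1}=0$. By induction $0<u_j\le\bar u$, where $\bar u$ is the positive root of $c=e^{\bar u}-1-\bar u$. Write $G(c)=u_1$. With $\ell(u)=\ln(1+u)$, and with $\ell^m$ denoting the $m$-fold iterate of $\ell$,
\begin{equation}\label{nested}
G(c)=\ell^{h}\Big(c+\ell^{hg}\big(c+\ell^{hg^2}(c+\cdots)\big)\Big).
\end{equation}

For any $0=s_0<\dots<s_m$, put $y_j=s_j-s_{j-1}$, $p_j=e^{-s_{j-1}}-e^{-s_j}$ and
\[
H_m=\sum_{j=1}^m p_j\big(s_j+cq(j)\big)+e^{-s_m}\big(s_m+cq(m+1)+1+u_{m+1}\big).
\]
Then $H_0=1+G(c)$, and (\ref{recursion}) gives
$H_j-H_{j-1}=e^{-s_{j-1}}\big(e^{u_j-y_j}-1-(u_j-y_j)\big)\ge0$. Therefore
\begin{equation}\label{finite}
H_m\ge1+G(c),
\end{equation}
with equality if $y_j=u_j$ for all $j\le m$. For a deadline sequence with $a(s)<\infty$, the last term of $H_m$ tends to zero, because $e^{-s_m}q(m+1)\le\E[q(J);J>m]$. Thus every deadline sequence satisfies
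\begin{equation}\label{dual}
r(s)+c\,a(s)\ge G(c).
\end{equation}
The sequence $s^c_j=u_1+\dots+u_j$ has $s^c_{K_d}\ge d\ln(1+c)$. So it is a deadline sequence with $a(s^c)<\infty$, and it gives equality in (\ref{dual}).

Each $u_j$ is a finite limit of concave functions of $c$, so it is continuous for $c>0$. The series for $a(s^c)$ converges locally uniformly. Hence $r(s^c)=G(c)-c\,a(s^c)$ is continuous. Also
\[
\ell^h(c)-1\le s_1^c-1\le r(s^c)\le G(c)\le\bar u,
\]
so $r(s^c)$ tends to $0$ as $c\to0$ and to infinity as $c\to\infty$. Thus some $c$ has $r(s^c)=\rho$, and for this $c$ we have $a(s^c)=(G(c)-\rho)/c$. Together with (\ref{dual}), this shows that both extrema below are attained and are equal:
\begin{equation}\label{final}
A_{h,g}(\rho):=1+\max_{c>0}\frac{G(c)-\rho}{c}=1+\min_{s:\,r(s)\le\rho}a(s).
\end{equation}

The next lemma, proved in Section~\ref{lowerproof}, applies to all schedules, whether or not they follow a forest.

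\begin{lemma}\label{lower}
For every $c>0$, $\ \liminf_{\Np\to\infty}\inf_U\underline A\ge1+(G(c)-\rho)/c$.
\end{lemma}

The function $A_{h,g}$ is finite and convex on $(0,\infty)$, so it is continuous. Apply Lemma~\ref{upper} to the optimal deadlines for $\rho'<\rho$ and let $\rho'\to\rho$. With Lemma~\ref{lower}, this gives the main result.

\begin{theorem}\label{main}
Fix $\rho>0$ and $h,g\ge1$ in the model of Section~\ref{model}. Under uniform random writes, $\underline A$ and $\overline A$ both tend to $A_{h,g}(\rho)$ as $U$ and $\Np$ tend to infinity, at any rates.
\end{theorem}

The schedule used for Lemma~\ref{upper} also gives a bound that needs no randomness in the writes.

\begin{theorem}\label{worst}
Fix $\rho>0$, $h\ge1$ and $g\ge2$ in the model of Section~\ref{model}. Then
\begin{equation}\label{worstbound}
\limsup_{U\to\infty}\ \sup_{\Np}\ \limsup_{M\to\infty}\ \max_\sigma\frac{P^*(\sigma)}{M}\le1+\log_g\Big(1+\frac{g-1}{h\rho}\Big).
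\end{equation}
\end{theorem}

\subsection{Proof of Lemma~\ref{upper} and Theorem~\ref{worst}}\label{upperproof}
Fix a deadline sequence $s$, a number $0<\delta<\rho/3$ and an integer $m\ge1$. Constants in $O(\cdot)$ may depend on these and on $h,g$, but not on $U,\Np,M$ or $\sigma$. Continue $\sigma$ beyond time $M$ so that every address is written again. Let version $i$ become invalid at time $i+nX_i$. Its \emph{target} $j_i$ is the least $j\le m$ with $s_j\ge X_i$, or $m$ if there is none.

\emph{The schedule.} Divide time into slots of $S=\lceil\delta n\rceil$ user writes. Pages are kept in \emph{classes} $(b,j)$, where $b$ is a slot and $j\le m$ is a node, and in one \emph{archive}. Each of these has its own blocks. Class $(b,j)$ is \emph{due} at the end of slot $b+\lceil ns_j/S\rceil$. Match the roots with the user frontiers, and the children of each node with the copy frontiers. To \emph{compact} a class or the archive means to collect all its blocks through one copy frontier.

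During slot $b$, version $i$ is written to class $(b,j)$, where $j$ is the root of the tree containing $j_i$. At the end of each slot the following steps are taken. All open blocks are padded until they close, both before these steps and after each class or the archive is handled.
\begin{enumerate}
\item Take the classes $(b,j)$ that are due, in increasing order of $j$, and collect all their blocks. If $j<m$, send each valid page to class $(b,j')$, where $j'$ is the child of $j$ on the path to its target. If $j=m$, send the valid pages to the archive through one copy frontier.
\item If the archive has at least $S$ invalid or dummy pages, compact it.
\item If the classes together have more than $(\rho-3\delta)n$ invalid pages, compact every class. Such a slot is called \emph{overfull}.
\end{enumerate}
For a version $i$ written in slot $b$, class $(b,j)$ is due at a time between $i+ns_j$ and $i+ns_j+2S$. So a version with target $j<m$ is invalid when $(b,j)$ is due, and every valid page in that class has a target below $j$. A child is never due before its parent and has a larger number. Step 1 is therefore well defined.

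\emph{Space.} Only $O(1)$ classes exist at a time, and each has fewer than $\Np$ dummy pages. Let $U\ge1/\delta$, so that $S\ge\Np$. After step 3 the classes have at most $(\rho-3\delta)n$ invalid pages, and the archive has fewer than $S$ invalid or dummy pages. The next slot makes at most $S$ pages invalid, and the steps after it add $O(\Np)$ dummy pages. There are at most $n$ valid pages, and $O(\Np)$ free pages in open blocks. So the blocks in use always contain at most
\[
n+(\rho-3\delta)n+2S+O(\Np)=(1+\rho-\delta)n+O(\Np)
\]
pages. For large $U$ an erased block is always available, whatever $\sigma$ and $\Np$ are.

\emph{Cost.} Version $i$ is copied from a class to a child class at most $q(j_i)$ times. Padding costs $O(\Np)$ per slot, or $O(M/U)$ in total. A version that enters the archive has been valid for at least $ns_m$ user writes. At most $n$ versions are valid at a time, so at most $M/s_m$ versions enter. Each compaction of the archive removes at least $S$ invalid or dummy pages, so there are at most $(M/s_m+O(M/U))/S$ of these compactions. Each makes at most $n$ copies, as does each use of step 3. If $F$ slots are overfull, then
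\begin{equation}\label{cost}
P\le M+\sum_{i=1}^Mq(j_i)+\frac{(1+1/\delta)M}{s_m}+nF+O(M/U).
\end{equation}
Consider a slot that ends at time $t$. After step 1, a class can contain an invalid page of version $i$ only if
\begin{equation}\label{garbage}
i+nX_i\le t<i+ns_{j_i}+2S.
\end{equation}
Let $Z_t$ be the number of such $i$. The slot can be overfull only if $Z_t>(\rho-3\delta)n$.

\emph{Uniform random writes.} Let $\delta=(\rho-r(s))/6$, and continue $\sigma$ with independent uniform addresses. The $X_i$ have a common law, which tends to that of $X$ as $n\to\infty$. Summing the probability of (\ref{garbage}) over $t-i$ gives
\[
\E Z_t\le n\,\E(s_{j_1}-X_1)_++2S+1\le\big(r(s)+2\delta+o(1)\big)n=\big(\rho-4\delta+o(1)\big)n,
\]
since $(s_{j_1}-X_1)_+$ is a bounded function of $X_1$ with finitely many discontinuities. For the same reason $\E q(j_i)\le a(s)+o(1)$.

The variable $Z_t$ depends only on the last $O(n)$ addresses up to time $t$. Changing one address changes at most three lifetimes: that of the changed write, and those of the preceding writes to its old and new addresses. So it changes $Z_t$ by at most 3. The Efron--Stein inequality gives $\operatorname{Var}Z_t=O(n)$. By Chebyshev's inequality each slot is overfull with probability $O(1/n)$, and $n\,\E F=O(M/n)$. Take expectations in (\ref{cost}), divide by $M$, and let $M$, then $U$, then $m$ tend to infinity. This proves Lemma~\ref{upper}.

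\emph{Arbitrary writes.} Let $s_j=j\theta$ with $0<\theta<\rho$, and let $\delta=(\rho-\theta)/6$. Since $s_{j_i}<X_i+\theta$, each version counted by $Z_t$ became invalid after time $t-n\theta-2S$. At most one version becomes invalid at a time. So $Z_t\le n\theta+2S+1$, and $F=0$ for large $U$.

Continue $\sigma$ by one write to each address. The lifetimes of the versions of one address add up to at most $M+n$ user writes, so $\sum_{i\le M}X_i\le M+n$. From $K_{q(j_i)}\le j_i-1\le X_i/\theta$ we get
\[
q(j_i)\le\log_g\Big(1+\frac{(g-1)X_i}{h\theta}\Big).
\]
The right side is increasing and concave in $X_i$. Apply Jensen's inequality in (\ref{cost}), take the same limits as before, and let $\theta\to\rho$. This proves Theorem~\ref{worst}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lower}}\label{lowerproof}
Fix $c>0$ and integers $D,w\ge1$, and write $G=G(c)$. Divide the user writes into $\lfloor M/w\rfloor$ \emph{groups} of $w$ consecutive writes, ignoring any remainder. Adapting a term of \cite{xk}, a \emph{block cycle} is one use of a physical block, from its opening to its erasure. The first write of a version is its user write, and its later writes are its copies.

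A group is \emph{intact} if the following holds for every $d\le D$: any two of its versions whose first $d$ writes go to the same sequence of frontiers have their $d$-th writes in the same block cycle.

\begin{lemma}\label{intact}
In any schedule of cost $P$, at most $DP/\Np$ groups are not intact.
\end{lemma}
\begin{IEEEproof}
Number the physical writes $1,\dots,P$, and let $\pi_f(i)$ be the number of the $f$-th write of version $i$. In each group that is not intact, choose a violating pair $i<i'$ with $d$ as small as possible. For each $f<d$, the $f$-th writes of $i$ and $i'$ lie in one block cycle, so their next writes belong to one collection. Collections preserve order, so $\pi_f(i)<\pi_f(i')$ for all $f\le d$. Let $I_f=[\pi_f(i),\pi_f(i')]$. The two $d$-th writes go to the same frontier but to different block cycles. Hence $I_d$ contains a write that closes a block.

Take two such groups with the same $d$, and with intervals $I_f$ and $I'_f$. The intervals $I_1$ and $I'_1$ are disjoint, because groups consist of consecutive user writes. Suppose that $I_f$ and $I'_f$ are disjoint and $f<d$. If the $f$-th writes of the two pairs lie in different block cycles, then $I_{f+1}$ and $I'_{f+1}$ lie within different collections, so they are disjoint. If they lie in the same block cycle, one collection copies all four versions in order, and again $I_{f+1}$ and $I'_{f+1}$ are disjoint. By induction $I_d$ and $I'_d$ are disjoint.

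At most $P/\Np$ writes close a block, so each value of $d$ occurs for at most $P/\Np$ groups.
\end{IEEEproof}

An intact group is thus limited to few combinations of erasure time and number of copies. Define a \emph{menu} to be a set of pairs $(s,k)$, with $s$ real and $k\in\{0,\dots,D-1\}$, that has at most $hg^k$ pairs with second entry $k$. For $x>0$ its cost function is
\[
\phi(x)=\min\Big(\{cD\}\cup\{s+ck:(s,k)\text{ is in the menu and }s\ge x\}\Big).
\]
This function is nondecreasing and takes values in $[0,cD]$. A menu need not give the earlier deadlines to the smaller values of $k$. The next lemma shows that this freedom does not help.

\begin{lemma}\label{menu}
There are numbers $\eta_D\ge0$, tending to zero as $D\to\infty$, such that every menu has $\E\phi(X)\ge1+G-\eta_D$.
\end{lemma}
\begin{IEEEproof}
Delete the pairs with $s\le0$ or $s+ck\ge cD$. Then delete, one at a time, any pair $(s,k)$ for which another pair $(s',k')$ has $s'\ge s$ and $s'+ck'\le s+ck$. This leaves $\phi$ unchanged. The remaining pairs $(s_j,k_j)$, $j=1,\dots,m$, can be listed so that both $s_j$ and $s_j+ck_j$ increase strictly. With $s_0=0$, $p_j=e^{-s_{j-1}}-e^{-s_j}$ and $z=e^{-s_m}$,
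\begin{equation}\label{menucost}
\E\phi(X)=\sum_jp_js_j+c\sum_jp_jk_j+zcD.
\end{equation}

Permute the pairs $(p_j,k_j)$, and recompute $s_j=-\ln(1-p_1-\dots-p_j)$. Only the first sum in (\ref{menucost}) changes. Suppose that a mass $p$ comes just before a mass $p'>p$, and let $v>0$ be the total mass after them, including $z$. Exchanging the two lowers the first sum by
\[
p'\ln(1+p/v)-p\ln(1+p'/v),
\]
which is nonnegative because $\ln(1+x)/x$ is decreasing. So we may arrange $p_1\ge\dots\ge p_m$ without raising (\ref{menucost}). Next sort the $k_j$ alone into nondecreasing order. By the rearrangement inequality this does not raise (\ref{menucost}) either. At most $K_d$ of the $k_j$ are less than $d$, so now $k_j\ge q(j)$. Also $m\le K_D$, so $q(m+1)\le D$. By (\ref{finite}),
\[
\E\phi(X)\ge H_m-z(s_m+1+u_{m+1})\ge1+G-z\big(\ln(1/z)+1+\bar u\big).
\]
If $z<(1+G)/(cD)$, the subtracted term tends to zero uniformly as $D\to\infty$. Otherwise (\ref{menucost}) gives $\E\phi(X)\ge zcD\ge1+G$.
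\end{IEEEproof}

Now the randomness of the writes is used. Continue $\sigma$ with independent uniform addresses. For a version $i$ in a group that ends at time $t$, let $t+nY_i$ be the first time after $t$ at which $\sigma_i$ is written. If the $w$ addresses of the group are distinct, let $\Delta$ be the Kolmogorov distance between the empirical law of its $Y_i$ and the law of $X$. Otherwise let $\Delta=1$. The variable $\Delta$ does not depend on the schedule, and it has the same law for all groups.

As $n\to\infty$ with $w$ fixed, the addresses are distinct with probability tending to 1. Given that they are distinct,
\[
\Pr(Y_i>x_i\text{ for all }i)=\prod_{l\ge1}\Big(1-\frac{\#\{i:l\le nx_i\}}{n}\Big)\longrightarrow e^{-\sum_ix_i}
\]
for all $x_i\ge0$. So the $Y_i$ tend in law to $w$ independent copies of $X$. The Kolmogorov distance to a continuous law is a bounded continuous function of the sample. The Glivenko--Cantelli theorem then gives
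\begin{equation}\label{gc}
\lim_{w\to\infty}\lim_{n\to\infty}\E\Delta=0.
\end{equation}

Take any schedule, of cost $P$. Call a group \emph{good} if it is intact and none of its versions, valid or invalid, remains in the memory at the end. By Lemma~\ref{intact}, at most $DP/\Np+T\Np$ groups are not good. For a version $i$ in a good group, let $k_i$ be its number of copies and $\tau_i$ the time at which its last physical page is erased. Put
\[
C_i=\frac{\tau_i-i}{n}+ck_i.
\]
Version $i$ occupies a page just after each of the user writes $i,\dots,\tau_i$, and the memory has at most $(1+\rho)n$ pages. The schedule makes at most $P-M$ copies. Summing over the versions of all good groups,
\begin{equation}\label{budget}
\sum_iC_i\le(1+\rho)M+c(P-M).
\end{equation}

Consider a good group that ends at time $t$ and has distinct addresses. A version with $k_i=k<D$ follows one of $hg^k$ sequences of frontiers. The group is intact, so this sequence determines the last block cycle of the version, and hence $\tau_i$. The pairs $((\tau_i-t)/n,k_i)$ with $k_i<D$ therefore form a menu. Let $\phi$ be its cost function. A version is discarded only after it becomes invalid, so $(\tau_i-t)/n\ge Y_i$. It follows that $C_i\ge\phi(Y_i)$ if $k_i<D$. If $k_i\ge D$, then $C_i\ge cD\ge\phi(Y_i)$ as well.

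Write $\phi(x)=\int_0^{cD}\mathbf 1\{\phi(x)>y\}\,dy$. Each set $\{x:\phi(x)>y\}$ is a half-line, so the mean of the $\phi(Y_i)$ is at least $\int_0^\infty\phi(x)e^{-x}dx-cD\Delta$. This holds for all menus at once, so it does not matter that the menu depends on $\sigma$. Lemma~\ref{menu} gives
\begin{equation}\label{group}
\frac1w\sum_{i\text{ in the group}}C_i\ge1+G-\eta_D-cD\Delta.
\end{equation}
For a good group with a repeated address, (\ref{group}) also holds. In that case $\Delta=1$, and Lemma~\ref{menu} for the empty menu shows that the right side is at most zero.

The right side of (\ref{group}) never exceeds $1+G$. So (\ref{budget}) gives
\[
(1+\rho)M+c(P-M)\ge w\sum_{\text{all groups}}(1+G-\eta_D-cD\Delta)-w(1+G)\Big(\frac{DP}{\Np}+T\Np\Big).
\]
Apply this to an optimal schedule, take expectations, divide by $M$ and let $M\to\infty$:
\[
\Big(c+\frac{(1+G)wD}{\Np}\Big)\underline A\ge c+G-\rho-\eta_D-cD\,\E\Delta.
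\]
Let $\Np\to\infty$, which forces $n\to\infty$ uniformly in $U$. Then let $w\to\infty$, using (\ref{gc}), and finally let $D\to\infty$. This proves Lemma~\ref{lower}. \hfill$\blacksquare$

The order of copying was used only in Lemma~\ref{intact}, and only for $d\ge2$. Suppose that a collection may reorder its pages. It writes at most $\Np$ pages, so it reaches at most two block cycles at each copy frontier. By Lemma~\ref{intact} with $D=1$, all but $P/\Np$ groups have their first writes in at most $h$ block cycles. Their $d$-th writes then lie in at most $h(2g)^{d-1}$ block cycles, and the rest of the proof applies with $2g$ in place of $g$. So with reordering, all limit points of $\underline A$ and $\overline A$ as $U,\Np\to\infty$ lie in
\begin{equation}\label{reorder}
\big[A_{h,2g}(\rho),\,A_{h,g}(\rho)\big].
\end{equation}
The exact value with reordering is not determined here.

\section{Comparison}\label{comparison}
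This section compares (\ref{final}) with the previous expressions. All statements concern the function $A_{h,g}$, so the limit of Theorem~\ref{main} is taken before $\rho$, $h$ or $g$ is varied. Let $\ell^{-m}$ denote the $m$-fold iterate of $y\mapsto e^y-1$.

\begin{corollary}\label{regimes}
The optimum has the following properties.
\begin{enumerate}
\item[(a)] $A_{1,1}(\rho)=\widehat A(\rho)$.
\item[(b)] $\displaystyle\frac1{2h\rho}+\frac12\le A_{h,1}(\rho)\le\frac1{2h\rho}+\frac76$.
\item[(c)] If $g\ge2$, $h\rho\le1$ and $\lambda=\log_g(1/(h\rho))$, then $A_{h,g}(\rho)$ and the right side of (\ref{worstbound}) both lie in $[\lambda-4,\lambda+2]$.
\item[(d)] For every $g$, $\displaystyle\ \frac{\rho^2}{2\,\ell^{-(h+1)}(\rho)}\le A_{h,g}(\rho)-1\le\frac{2}{\ell^{-(h-1)}(\rho)}$.
\item[(e)] Let $\rho\to0$ and $h\rho\to\kappa\in(0,\infty)$, with $g$ varying arbitrarily. If $\kappa>2$, then $A_{h,g}(\rho)\to1$. If $\kappa<2$, then $\liminf A_{h,g}(\rho)\ge1+(1-\sqrt{\kappa/2})^2$, and $A_{h,g}(\rho)$ tends to this value when also $g\to\infty$.
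\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The expansion $\frac1{e^y-1}=\frac1y-\frac12+\sum_{k\ge1}\frac{2y}{y^2+4\pi^2k^2}$ gives, for $y>0$,
\begin{equation}\label{recip}
\frac12-\frac y{12}\le\frac1y-\frac1{e^y-1}\le\frac12.
\end{equation}
A general lower bound is also needed. The function $y-1+e^{-y}-2(1-e^{-y/2})^2$ vanishes at 0 and has derivative $(1-e^{-y/2})^2$. So the contribution of the event $J=j$ to $r(s)$ is
\begin{equation}\label{cell}
e^{-s_{j-1}}(y_j-1+e^{-y_j})\ge2\big(e^{-s_{j-1}/2}-e^{-s_j/2}\big)^2.
\end{equation}
Summing over $j\le m$ and using the Cauchy--Schwarz inequality gives $r(s)\ge(2/m)(1-e^{-s_m/2})^2$. With $m=K_d$, (\ref{ra}) and (\ref{final}) yield
\begin{equation}\label{sum}
A_{h,g}(\rho)\ge1+\sum_{d\ge1}\Big(1-\sqrt{\rho K_d/2}\Big)_+^2.
\end{equation}

(a) For $h=g=1$ all the $u_j$ are equal, so the optimal deadlines are $s_j=j\theta$ for some $\theta>0$. The condition $r(s)=\rho$ reads
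\begin{equation}\label{theta}
\frac{\theta}{1-e^{-\theta}}=1+\rho.
\end{equation}
Its solution is $\theta=1+\rho+\mathsf W(-(1+\rho)e^{-1-\rho})$. Then $1+a(s)=1/(1-e^{-\theta})=(1+\rho)/\theta$, which is (\ref{lambert}).

(b) The same deadlines give $A_{h,1}\le1/(1-e^{-h\theta})\le1+1/(h\theta)$. By (\ref{recip}) and (\ref{theta}), $\rho\le\theta/2+\theta^2/12$, so $1/\theta\le1/(2\rho)+1/6$. This is the upper bound. For $g=1$, (\ref{nested}) reads $G=\ell^h(c+G)$. By (\ref{recip}), $1/G\le1/(c+G)+h/2$, and so $(G+c/2)^2\ge G(c+G)\ge2c/h$. The choice $c=2h\rho^2$ in (\ref{final}) gives the lower bound.

(c) By Theorems~\ref{main} and \ref{worst}, $A_{h,g}$ is at most the right side of (\ref{worstbound}). This is at most $\lambda+2$, since $1+(g-1)g^\lambda\le g^{\lambda+1}$. For the lower bound use $K_d\le2hg^{d-1}$. If $d=\lfloor\lambda\rfloor+1-i$ with $0\le i\le\lfloor\lambda\rfloor$, then $\rho K_d/2\le2^{-i}$. So (\ref{sum}) gives
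\[
A_{h,g}\ge2+\lfloor\lambda\rfloor-\sum_{i\ge0}\big(2^{1-i/2}-2^{-i}\big)\ge\lambda-4.
\]

(d) Take $c$ with $r(s^c)=\rho$, so that $u_1=\rho+c(A_{h,g}-1)$. By (\ref{recursion}), $u_h=\ell^{-(h-1)}(u_1)\ge u_1$. Also $c\ge\bar u^2/2\ge u_h^2/2$. Hence $A_{h,g}-1\le u_1/c\le2/u_h$, and $u_1\ge\rho$ gives the upper bound. For the lower bound take $c=\ell^{-(h+1)}(\rho)$ in (\ref{final}). Then $G(c)\ge\ell^h(c)=e^\rho-1\ge\rho+\rho^2/2$.

(e) For $\kappa>2$, choose $\gamma>0$ with $\kappa(1/2-\gamma/12)>1$. By (\ref{recip}), while $y\le\gamma$ the map $y\mapsto e^y-1$ lowers $1/y$ by at least $1/2-\gamma/12$. The iterates of $\rho$ therefore exceed $\gamma$ within $1+1/(\rho(1/2-\gamma/12))$ steps. The number of steps left out of $h-1$ tends to infinity. So $\ell^{-(h-1)}(\rho)\to\infty$, and (d) applies.

For $\kappa<2$, the lower bound is the term $d=1$ of (\ref{sum}). To match it, take $0<\beta<\sqrt{\kappa/2}$ and $0<\gamma<1-2\beta^2/\kappa$. Put $e^{-s_j/2}=1-j\beta/h$ for $j\le h$, and $y_j=\gamma\rho$ for $j>h$. The first $h$ gaps tend to zero uniformly, so the ratio of the two sides of (\ref{cell}) tends to 1 for them. Thus $r(s)\le(2+o(1))\beta^2/h+\gamma\rho$, which is eventually less than $\rho$. Finally $a(s)\le(1-\beta)^2\sum_{d\ge0}e^{-d\gamma\rho hg}$, which tends to $(1-\beta)^2$ if $g\to\infty$. Let $\beta\to\sqrt{\kappa/2}$.
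\end{IEEEproof}

The lower bound in (b) is the expression of Agarwal and Marrow with $h\rho$ in place of $\rho$. With one copy frontier and copying in stored order, $h$ user frontiers are therefore worth $h$ times the spare space, to leading order as $\rho\to0$. Part (c) shows that a second copy frontier changes the order of growth, and that Theorem~\ref{worst} is optimal up to an additive constant when $h\rho\le1$. By (d), for fixed $\rho$ the excess $A_{h,g}-1$ is always positive, but falls like the reciprocal of a tower of exponentials as $h$ grows. The bounds in (d) and the threshold $2/\rho$ in (e) do not depend on $g$. By (\ref{reorder}), they also hold when collections may reorder pages.

Table~\ref{values} gives rounded numerical values of (\ref{final}) for a memory with $k$ open blocks. They are values of the limiting expression, and no claim is made about its accuracy at a particular block size. The column $k=1$ is the expression of \cite{xk}. For example, when $\rho=0.30$, the least write amplification with known future writes is 2.36 with one open block, 1.34 with two and 1.08 with four.

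\begin{table}[h]
\centering
\caption{Comparison of $A_{k,k}(\rho)$ for $k$ Open Blocks}
\label{values}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho$ & $k=1$ & $k=2$ & $k=3$ & $k=4$\\
\hline
0.10 & 5.68 & 2.00 & 1.60 & 1.42\\
\hline
0.30 & 2.36 & 1.34 & 1.16 & 1.08\\
\hline
\end{tabular}
\end{table}

\end{document}
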